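# How well can a single distribution replace a mean-MAD ambiguity set in simple integer recourse models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postek, Romeijnders, den Hertog and van der Vlerk approximate ambiguous integer recourse models by fixing the three-point distribution that is worst-case for continuous recourse. We determine the worst-case relative error of this approximation, and how far any other distribution can reduce it. We consider simple integer recourse models with nonnegative costs and, more generally, sums of nonnegative quasiconvex costs. Each row involves at most $n$ independent parameters from a nondegenerate mean-MAD ambiguity set. For fixed marginal information, the three-point distribution loses a factor $\Theta(n)$. An explicit five-point distribution, which depends only on $n$ and the ambiguity set, loses a factor $O(\sqrt n)$. This order is optimal: we construct a simple integer recourse model on which every distribution, even a correlated one tailored to the model, yields a decision that is suboptimal by a factor $\Omega(\sqrt n)$. The unavoidable loss can be linear in $n$ if only means and supports are known, and exponential in the number of parameters for totally unimodular recourse.

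*Keywords:* Stochastic programming; Ambiguity; Integer recourse; Mean absolute deviation; Lower bounds

## 1. Introduction

Corrective actions often come in indivisible units, such as an extra shift, an additional truck, or the start-up of a generator. A small shortage can then trigger a large cost, which makes expected costs sensitive to details of the probability distribution. These details are rarely known. An ambiguous recourse model therefore minimizes the worst-case expected costs over all distributions that match the available information. Since such models are hard to solve, it is attractive to replace the ambiguity set by one distribution and to solve a standard recourse model. In this paper we determine how much this replacement must cost.

For continuous recourse it may cost nothing. Suppose that the parameters are independent, with known supports, means and mean absolute deviations (MADs). Ben-Tal and Hochman (1972) show that a product of three-point distributions is then worst-case for all convex functions at once. Postek, Romeijnders, den Hertog and van der Vlerk (2019) propose to use this distribution for mixed-integer recourse as well. Their Theorem 1 bounds the resulting optimality gap by twice the uniform distance from the recourse function to its best convex approximation. This bound is additive, and says little when recourse is rare but expensive. It also leaves open whether another distribution would serve better.

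The related error bounds for known distributions are additive too; see Romeijnders, van der Vlerk and Klein Haneveld (2016) and, recently, Kryeziu (2026). Xie and Ahmed (2018) study simple integer recourse under mean and support information. Roos, Brekelmans, van Eekelen, den Hertog and van Leeuwaarden (2022) derive tight mean-MAD tail bounds for one parameter. For sums of bounded variables, Bentkus (2004) compares tails with interpolated binomial tails. In contrast, we need a comparison with the actual probabilities of one distribution, valid for all weights and thresholds simultaneously.

Our performance measure resembles the price of correlations of Agrawal, Ding, Saberi and Ye (2012), except that here independence is known and the marginals are not. Aigner, Betz, Rösel and Weidner (2026) show that the minimax gap limits the bounds obtainable from single-distribution models, and give conditions under which this gap vanishes. To our knowledge, the relative loss from using a single distribution has not been determined for integer recourse under mean-MAD information.

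Let $n$ bound the number of ambiguous parameters per row, and let $\kappa>0$ be the nondegeneracy constant of the ambiguity set, defined in Section 2. For simple integer recourse with nonnegative costs, our contributions are the following.

- We show that the three-point distribution loses a factor that is linear in $n$. If it puts at least half of each marginal on the mean, we determine this factor up to an additive constant.
- For $n\ge1/\kappa$, we construct a five-point distribution that loses a factor of at most $51\sqrt{n/\kappa}$.
- For every $\kappa\le 1/4$ and $n\ge13/\kappa$, we construct a model on which every distribution loses a factor of at least $\frac1{26}\sqrt{n/\kappa}$.

The upper bounds hold for any number of rows and any first-stage feasible set. They allow additional random parameters with arbitrary known distributions, and they extend to sums of quasiconvex costs.

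Section 2 introduces the model and a rounding inequality. Section 3 treats the three-point distribution. Section 4 contains the five-point distribution and the matching lower bound. Section 5 shows that the square-root guarantee fails for mean-support information and for more general recourse. One proof is deferred to Appendix A.

## 2. Ambiguous recourse models with quasiconvex costs

We consider the model

$$\eta^*:=\inf_{x\in X}G(x),\qquad G(x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[c^\top x+Q(x,z)\big],\tag{1}$$

where $z$ takes values in $Z:=\prod_{i=1}^N[a_i,b_i]$. We assume that $G$ is finite on $X$.

### 2.1. The ambiguity set

As in Postek et al. (2019), the set $\mathcal P$ contains the distributions on $Z$ with independent components and

$$\mathbb E z_i=\mu_i,\qquad \mathbb E|z_i-\mu_i|=d_i,\qquad \mathbb P\{z_i\ge\mu_i\}=\beta_i,$$

where $a_i<\mu_i<b_i$. The first two conditions are equivalent to $\mathbb E(z_i-\mu_i)^+=\mathbb E(\mu_i-z_i)^+=d_i/2$. Define

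$$p_i^-:=\frac{d_i}{2(\mu_i-a_i)},\quad p_i^+:=\frac{d_i}{2(b_i-\mu_i)},\quad r_i^-:=1-\beta_i-p_i^-,\quad r_i^+:=\beta_i-p_i^+ .$$

These four numbers sum to one, and they are nonnegative whenever $\mathcal P$ is nonempty. Unless stated otherwise, we make the following nondegeneracy assumption.

**Assumption 1.** The constant $\kappa:=\min_i\min\{p_i^-,p_i^+,r_i^-,r_i^+\}$ is positive.

Note that $\kappa\le1/4$. In the experiments of Postek et al. (2019), all four numbers equal $1/4$.

The *three-point distribution* $\mathbb P_3$ has independent components, with masses $p_i^-$, $r_i^-+r_i^+$ and $p_i^+$ at $a_i$, $\mu_i$ and $b_i$, respectively.

We will repeatedly perturb a marginal in the following way. For $u\in(0,1)$, a *right $u$-shift of mass $r$* removes mass $r$ from $\mu_i$ and mass $ru/(1-u)$ from $b_i$. It places their sum $r/(1-u)$ at $\mu_i+u(b_i-\mu_i)$. A left shift is defined in the same way with $a_i$ in place of $b_i$. Shifts preserve the mean and the MAD.

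Apply a right shift of mass $r_i^+$ and a left shift of mass $r_i^-$ to the three-point marginal. This is possible if the respective values of $u$ satisfy

$$0<u\le p_i^\pm/(p_i^\pm+r_i^\pm).\tag{2}$$

The result has no atom at $\mu_i$ and has mass $\beta_i$ above $\mu_i$, so it is a feasible marginal. Letting $u\to0$ shows that $\mathbb P_3$ is a weak limit of members of $\mathcal P$.

### 2.2. Approximating models

**Definition 1.** Model (1) is *quasiconvex of order $n$* if, for every $x\in X$, we have $c^\top x\ge0$ and

$$Q(x,z)=\mathbb E_\zeta\Big[\sum_{l}\varphi_l(x,\zeta,z)\Big].$$

Here the sum is finite, $\zeta$ has a known distribution and is independent of $z$, and each $\varphi_l(x,\cdot,\cdot)$ is measurable. Moreover, each function $\varphi_l(x,\zeta,\cdot):Z\to[0,\infty)$ has closed convex sublevel sets and depends on at most $n$ components of $z$.

The main example is simple integer recourse, where

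$$\varphi_l(x,\zeta,z)=q_l(\zeta)\,\big\lceil h_l(z,\zeta)-T_l(z,\zeta)x\big\rceil^+,$$

with $\lceil s\rceil^+:=\max\{0,\lceil s\rceil\}$, $q_l\ge0$, and $h_l,T_l$ affine in $z$. Different rows may share parameters. More generally, $\varphi_l$ may be any nonnegative, nondecreasing, left-continuous function of a continuous convex function of $z$. An example is a fixed charge for violating a system of linear inequalities.

**Remark 1.** Postek et al. (2019) also let the costs $q_l$ depend affinely on ambiguous parameters that are independent of all others. Such parameters can be replaced by their means. Hence Definition 1 covers their mixed-ambiguous simple integer recourse model with nonnegative costs.

For a fixed distribution $\mathbb P^\circ$, let $G^\circ(x):=c^\top x+\mathbb E_{\mathbb P^\circ}Q(x,z)$, and let $x^\circ$ denote a minimizer of $G^\circ$ over $X$. We seek a small $\Lambda$ such that

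$$G^\circ(x)\le G(x)\le\Lambda\, G^\circ(x)\qquad\text{for all }x\in X.\tag{3}$$

This implies $G^\circ(x^\circ)\le\eta^*$, and therefore $G(x^\circ)\le\Lambda\eta^*$.

**Lemma 1.** *Let $\mathbb P^\circ$ be a weak limit of members of $\mathcal P$. Suppose that*

$$\mathbb P\{z_I\notin K\}\le\Lambda\,\mathbb P^\circ\{z_I\notin K\}\tag{4}$$

*for all $\mathbb P\in\mathcal P$, all index sets $I$ with $|I|\le n$, and all closed convex $K\subseteq\mathbb R^I$. Then (3) holds for every quasiconvex model of order $n$.*

**Proof.** For the upper bound, write $\varphi_l=\int_0^\infty\mathbf 1\{\varphi_l>t\}\,dt$, apply (4) to each sublevel set, and use Tonelli's theorem. For the lower bound, note that $Q(x,\cdot)$ is nonnegative and, by Fatou's lemma, lower semicontinuous. Its expectation is therefore lower semicontinuous under weak convergence. □

When verifying (4), we discard the components outside $I$, so that $z$ has at most $n$ components. We also assume $K\neq\emptyset$, since otherwise (4) holds for every $\Lambda\ge1$.

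### 2.3. A rounding inequality

The next lemma says that if a weighted Bernoulli sum rarely reaches its mean, then it usually falls short by only a small fraction of one missing weight.

**Lemma 2.** *Let $B_1,\dots,B_k$ be independent Bernoulli variables and let $w_1,\dots,w_k\ge0$. Put $U:=\sum_iw_i(B_i-\mathbb EB_i)$ and $M:=\max\{w_i:B_i=0\}$, where $\max\emptyset:=0$. Then, for every $\delta\in(0,1]$,*

$$\mathbb P\{U+\delta M<0\}\le(28+4/\delta)\,\mathbb P\{U\ge0\}.$$

**Proof.** See Appendix A. □

We combine this with the mean-preserving rounding that underlies the bounds of Madansky (1959) and Ben-Tal and Hochman (1972). Let $z$ have distribution $\mathbb P\in\mathcal P$. The *cell* of $z_i$ is $[\mu_i,b_i]$ if $z_i\ge\mu_i$, and $[a_i,\mu_i]$ otherwise. Given $z$, round each $z_i$ independently to an endpoint $\bar z_i$ of its cell, in such a way that $\mathbb E[\bar z_i\mid z]=z_i$.

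The pairs (cell, $\bar z_i$) are independent over $i$. They take the values

$$(\text{left},a_i),\quad(\text{left},\mu_i),\quad(\text{right},\mu_i),\quad(\text{right},b_i)$$

with probabilities $p_i^-,r_i^-,r_i^+,p_i^+$, respectively. For example, $\mathbb P\{\bar z_i=b_i\}=\mathbb E(z_i-\mu_i)^+/(b_i-\mu_i)=p_i^+$. In particular, $\bar z$ has distribution $\mathbb P_3$.

Let $\bar z^{j,\delta}$ be obtained from $\bar z$ by moving component $j$ a fraction $\delta$ of the way to the other endpoint of its cell.

**Proposition 1.** *Let $K$ be nonempty, closed and convex, and let $\delta\in(0,1]$. Let $E_\delta$ be the event that $\bar z\in K$ and $\bar z^{j,\delta}\notin K$ for some $j$. Then*

$$\mathbb P\{z\notin K\}\le(29+4/\delta)\,\mathbb P_3(K^c)+\mathbb P(E_\delta).$$

**Proof.** Condition on a value $z\notin K$, and choose $\nu$ such that $\nu^\top z'<\nu^\top z$ for all $z'\in K$. Let $w_i$ be $|\nu_i|$ times the length of the cell of $z_i$. Let $B_i$ indicate that $\bar z_i$ is the upper endpoint of this cell if $\nu_i\ge0$, and the lower endpoint if $\nu_i<0$.

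In the notation of Lemma 2, we have $U=\nu^\top(\bar z-z)$, so $U\ge0$ implies $\bar z\notin K$. If $M>0$ and $j$ attains the maximum defining $M$, then $\nu^\top(\bar z^{j,\delta}-z)=U+\delta M$. Hence $U+\delta M\ge0$ implies that $\bar z\notin K$ or that $E_\delta$ occurs. Lemma 2 now gives

$$1\le(28+4/\delta)\,\mathbb P\{\bar z\notin K\mid z\}+\mathbb P\{\bar z\notin K\mid z\}+\mathbb P(E_\delta\mid z).$$

Integrating over $z\notin K$ proves the claim. □

## 3. Approximation by the three-point distribution

Define

$$\gamma_i:=\max\Big\{\frac{r_i^-}{p_i^-},\frac{r_i^+}{p_i^+}\Big\},\qquad \rho_i:=\max\Big\{\gamma_i,\frac{p_i^-}{1-p_i^-},\frac{p_i^+}{1-p_i^+}\Big\}.$$

For $n\le N$, let $\Gamma_n$ and $R_n$ be the sums of the $n$ largest values of $\gamma_i$ and $\rho_i$, respectively.

Our examples use the following notation. Number the components so that $\gamma_1\ge\dots\ge\gamma_N$. For each $i$, choose a side that attains $\gamma_i$, and write $p_i$ for the corresponding $p_i^\pm$. Put

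$$D_i:=\frac{b_i-z_i}{b_i-\mu_i}\ \text{ for the right side},\qquad D_i:=\frac{z_i-a_i}{\mu_i-a_i}\ \text{ for the left side},$$

and let $\Pi:=\prod_{i\le n}p_i$. Then $D_i\ge0$ on $Z$, and

$$\mathbb E_{\mathbb P}(1-D_i)^+=p_i\qquad\text{for all }\mathbb P\in\mathcal P.\tag{5}$$

By (2), for every $0<u\le1/(1+\gamma_i)$ there is a feasible marginal with

$$\mathbb P\{D_i=0\}=p_i\Big(1-\frac{\gamma_iu}{1-u}\Big),\qquad \mathbb P\{D_i=1-u\}=\frac{p_i\gamma_i}{1-u}.\tag{6}$$

**Theorem 1.** *Suppose that Assumption 1 holds, let $n\le N$, and take $\mathbb P^\circ=\mathbb P_3$.*

*(i) Every quasiconvex model of order $n$ satisfies (3) with $\Lambda=R_n+33$.*

*(ii) For every $\varepsilon>0$, there is a one-row simple integer recourse model of order $n$ with $\eta^*>0$, whose unique approximate solution satisfies*

$$G(x^\circ)\ge\frac{\Gamma_n+1}{1+\varepsilon}\,\eta^*.$$

**Proof.** (i) Fix $j$ and condition on all components of $\bar z$ except the $j$th. By convexity, the values of $\bar z_j$ for which $\bar z\in K$ are consecutive elements of $\{a_j,\mu_j,b_j\}$. If none or all of them qualify, the event $\{\bar z\in K,\ \bar z^{j,1}\notin K\}$ is impossible. In the remaining cases, the conditional probabilities are as follows.

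| Values with $\bar z\in K$ | $\bar z\in K$ and $\bar z^{j,1}\notin K$ | $\bar z\notin K$ |
|---|---|---|
| $a_j,\mu_j$ | $r_j^+$ | $p_j^+$ |
| $\mu_j,b_j$ | $r_j^-$ | $p_j^-$ |
| $\mu_j$ | $r_j^-+r_j^+$ | $p_j^-+p_j^+$ |
| $a_j$ | $p_j^-$ | $1-p_j^-$ |
| $b_j$ | $p_j^+$ | $1-p_j^+$ |

In each row, the ratio of the two probabilities is at most $\rho_j$. Summing over $j$ gives $\mathbb P(E_1)\le R_n\mathbb P_3(K^c)$. Proposition 1 with $\delta=1$ and Lemma 1 prove (i).

(ii) Take $X=[0,1]$, $c=(1+\varepsilon)\Pi$, and

$$Q(x,z)=\Big\lceil1-x-\sum_{i\le n}D_i\Big\rceil^+.$$

Under $\mathbb P_3$, the sum is zero with probability $\Pi$ and is at least one otherwise. Thus $G^\circ(x)=cx+\Pi$ for $x<1$, and $G^\circ(1)=c$. The unique minimizer is $x^\circ=0$, and $\Pi\le\eta^*\le G(1)=c$.

Under the marginals (6), we have $Q(0,z)=1$ if all $D_i$ vanish, and also if one of them equals $1-u$ and the others vanish. Letting $u\to0$ gives $G(0)\ge\Pi(1+\Gamma_n)$. □

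**Remark 2.** If $r_i^-+r_i^+\ge1/2$ for all $i$, then $\gamma_i\ge1\ge p_i^\pm/(1-p_i^\pm)$, so that $R_n=\Gamma_n$. Theorem 1 then determines the worst-case factor up to an additive constant. For the marginal information in the experiments of Postek et al. (2019), this factor lies between $n+1$ and $n+33$.

## 4. The best approximation by a single distribution

In Theorem 1(ii), the three-point distribution overlooks the effect of moving a parameter slightly away from its mean. We now show that anticipating such moves reduces the loss to order $\sqrt n$, and that no distribution achieves a smaller order.

### 4.1. A five-point distribution

**Definition 2.** Let $n\ge1/\kappa$, and put

$$\theta:=\frac12\sqrt{\frac\kappa n},\qquad\tau:=\frac1{2\sqrt{n\kappa}}.$$

The *five-point distribution* $\mathbb P_5$ has independent components. Component $i$ has mass $(1-\frac1{2n})p_i^-$ at $a_i$, mass $(1-\frac1{2n})p_i^+$ at $b_i$, mass $\theta$ at each of the points $\mu_i\pm\tau d_i$, and the remaining mass at $\mu_i$.

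Since $\tau\le1/2$, the two new points lie in $[a_i,b_i]$. Since $2\theta\tau=1/(2n)$, the mean and the MAD are $\mu_i$ and $d_i$. The mass at $\mu_i$ is the sum of the two numbers $r_i^\pm+p_i^\pm/(2n)-\theta$, which are positive because $\theta\le\kappa/2$. Right and left $u$-shifts of these two masses give a feasible marginal for all small $u>0$. Hence $\mathbb P_5$ is a weak limit of members of $\mathcal P$.

**Theorem 2.** *Suppose that Assumption 1 holds, let $n\ge1/\kappa$, and take $\mathbb P^\circ=\mathbb P_5$. Then every quasiconvex model of order $n$ satisfies (3) with*

$$\Lambda=22\sqrt{n/\kappa}+116\le51\sqrt{n/\kappa}.$$

For the proof, fix a nonempty closed convex set $K$ in at most $n$ dimensions. Put $\delta:=\sqrt{\kappa/n}$, and note that $\delta\le\kappa$. Let $S:=\prod_i\{a_i,\mu_i,b_i\}$, and let $e_j$ denote the $j$th unit vector. We distinguish the grid points from which a small step leaves $K$ by whether this step is directed away from the mean or towards it:

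$$S_{\rm out}:=\{g\in S\cap K:\ g_j=\mu_j\text{ and }g+s\tau d_je_j\notin K\text{ for some }j\text{ and }s\in\{-1,1\}\},$$

$$S_{\rm in}:=\{g\in S\cap K:\ g_l\ne\mu_l\text{ and }g+\delta(\mu_l-g_l)e_l\notin K\text{ for some }l\}.$$

The new atoms of $\mathbb P_5$ detect the first set. The proof uses the reflection argument behind Lévy's inequalities; see, e.g., Kwapień and Woyczyński (1992).

**Lemma 3.** $\ \mathbb P_5(K^c)\ge\frac14\mathbb P_3(K^c)+\frac\theta4\mathbb P_3(S_{\rm out})$.

**Proof.** Draw $g\in S$ with independent components, having masses $(1-\frac1{2n})p_i^\pm$ at the endpoints and the remaining mass $m_i$ at $\mu_i$. Since $(1-\frac1{2n})^n\ge\frac12$, every $g$ is drawn with probability at least $\frac12\mathbb P_3(g)$.

Given $g$, draw a vector $\Delta$ with independent components as follows. If $g_i\ne\mu_i$, then $\Delta_i=0$. Otherwise $\Delta_i$ equals each of $\pm\tau d_i$ with probability $\theta/m_i\ge\theta$, and equals zero with the remaining probability. Then $g+\Delta$ has distribution $\mathbb P_5$.

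If $g'\notin K$ and $\Delta'$ is a symmetric random vector, then $g'+\Delta'\notin K$ with probability at least $1/2$. Indeed, the points $g'\pm\Delta'$ cannot both lie in $K$. For $g\notin K$, apply this with $g'=g$ and $\Delta'=\Delta$. For $g\in S_{\rm out}$, first condition on $\Delta_j=s\tau d_j$, and then apply it to the remaining components of $\Delta$. The conditional probability that $g+\Delta\notin K$ is thus at least $1/2$ in the first case and at least $\theta/2$ in the second. Summing over $g$ proves the claim. □

Steps towards the mean cannot be reflected, because the opposite step leaves the support. However, convexity alone forces $S_{\rm in}$ to be small. The idea is that $k$ such points next to one point outside $K$ generate $k(k-1)$ further points outside $K$. For different estimates of vertex boundaries, concerning halfspaces of the discrete cube, see Keller and Klein (2019).

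**Lemma 4.** $\ \mathbb P_3(S_{\rm in})\le\big(\frac1{2\kappa}+\sqrt{n/\kappa}\,\big)\,\mathbb P_3(K^c)$.

**Proof.** Assign to every point of $S_{\rm in}$ one index $l$ as in the definition of $S_{\rm in}$. Let $f$ be the map that replaces the assigned component by $\mu_l$. By convexity, $f$ maps $S_{\rm in}$ into $S\setminus K$.

Fix $g\in S\setminus K$. The points of $f^{-1}(g)$ have distinct assigned indices, since otherwise $g$ would lie between two points of $K$. Let $J(g)$ be the set of these indices, and let $g^l$ be the point with index $l$. Put

$$\lambda_l:=\frac{\mathbb P_3(g^l)}{\mathbb P_3(g)}\le\frac1{2\kappa},\qquad L(g):=\sum_{l\in J(g)}\lambda_l .$$

Then $\mathbb P_3(S_{\rm in})=\sum_{g\in S\setminus K}\mathbb P_3(g)L(g)$.

For distinct $l,j\in J(g)$, the $j$th component of $g^l$ is $\mu_j$. Let $g^{lj}$ be obtained by replacing this component by the endpoint of $[a_j,b_j]$ opposite to the $j$th component of $g^j$. We claim that $g^{lj}\notin K$.

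To see this, choose $t\in(0,1)$ such that $(1-t)g^{lj}+tg^j$ has $j$th component $\mu_j$. Then $t$ is one of the numbers $p_j^\pm/(p_j^-+p_j^+)$, so $t\ge\kappa\ge\delta$. Moreover,

$$(1-t)g^{lj}+tg^j=g^l+t(\mu_l-g^l_l)e_l .$$

If $g^{lj}$ were in $K$, then so would be this point. Since $g^l\in K$, we would obtain $g^l+\delta(\mu_l-g_l^l)e_l\in K$. This contradicts the choice of the index $l$, which proves the claim.

The masses of the two endpoints of component $j$ differ by a factor of at most $1/\kappa$. Therefore

$$\mathbb P_3(g)\lambda_l\lambda_j\le\mathbb P_3(g^{lj})/\kappa.$$

Furthermore, the map $(g,l,j)\mapsto(g^{lj},j)$ is injective. Indeed, resetting component $j$ to $\mu_j$ recovers $g^l$, which determines both its assigned index $l$ and $g=f(g^l)$. Separating the diagonal and off-diagonal terms of $L(g)^2$, we conclude that

$$\sum_{g\in S\setminus K}\mathbb P_3(g)L(g)^2\le\frac1{2\kappa}\mathbb P_3(S_{\rm in})+\frac n\kappa\,\mathbb P_3(K^c).$$

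If $\mathbb P_3(K^c)=0$, then $S_{\rm in}$ is empty. Otherwise, put $\chi:=\mathbb P_3(S_{\rm in})/\mathbb P_3(K^c)$. The Cauchy–Schwarz inequality gives $\chi^2\le\chi/(2\kappa)+n/\kappa$, and hence $\chi\le1/(2\kappa)+\sqrt{n/\kappa}$. □

**Proof of Theorem 2.** Each cell of component $j$ has length at most $d_j/(2\kappa)$. The step from $\bar z$ to $\bar z^{j,\delta}$ therefore has length at most $\delta d_j/(2\kappa)=\tau d_j$. If a step from a point of $K$ leaves $K$, then so does every longer step in the same direction. Consequently, $E_\delta$ implies $\bar z\in S_{\rm in}\cup S_{\rm out}$.

Write $A:=\sqrt{n/\kappa}$, so that $\delta=1/A$, $\theta=1/(2A)$ and $A\ge1/\kappa\ge4$. Proposition 1 and Lemma 4 give

$$\mathbb P\{z\notin K\}\le\big(29+\tfrac{11}2A\big)\mathbb P_3(K^c)+\mathbb P_3(S_{\rm out}).$$

By Lemma 3, the right-hand side is at most $(116+22A)\,\mathbb P_5(K^c)$. Since $116\le29A$, Lemma 1 completes the proof. □

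### 4.2. A lower bound for every distribution

Our lower bounds use a decision whose recourse costs are the average of those of $m$ other decisions. Averaging has no advantage under a fixed distribution, but it can have a large advantage under ambiguity. The same effect explains the value of randomization in Delage, Kuhn and Wiesemann (2019).

Let $F_1(s,z),\dots,F_m(s,z)$ be nonnegative second-stage value functions with $F_k(0,z)=0$ on $Z$. Consider the model with

$$X=\{e_0,\dots,e_m\}\subset\mathbb R^{m+1},\qquad c=\varepsilon e_0,\qquad Q(x,z)=\sum_{k=1}^m\Big(F_k(x_k,z)+\frac1mF_k(x_0,z)\Big),\tag{7}$$

where $\varepsilon>0$.

**Lemma 5.** *In model (7), let $\mathbb P^\circ$ be any distribution on $\mathbb R^N$ with finite expected costs. Then every minimizer $x^\circ$ of $G^\circ$ satisfies*

$$G(x^\circ)\ge\min_k\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}F_k(1,z),\qquad\text{whereas}\qquad\eta^*\le\varepsilon+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\frac1m\sum_kF_k(1,z)\Big].$$

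**Proof.** For every $z$, we have $Q(e_0,z)=\frac1m\sum_{k\ge1}Q(e_k,z)$. Hence $G^\circ(e_0)=\varepsilon+\frac1m\sum_{k\ge1}G^\circ(e_k)$, so $x^\circ\ne e_0$. The two right-hand sides in the lemma equal $\min_{k\ge1}G(e_k)$ and $G(e_0)$, respectively. □

**Theorem 3.** *Suppose that Assumption 1 holds and that $n\le N$. Let $m:=\lfloor\sqrt{2\Gamma_n}\rfloor$, and suppose that $m\ge\max\{2,4\gamma_1\}$. Then there is a simple integer recourse model of order $n$, with $2m$ rows, binary first-stage variables and randomness only in the right-hand side, such that*

$$G(x^\circ)\ge\frac m{16}\,\eta^*>0$$

*for every distribution $\mathbb P^\circ$ on $\mathbb R^N$ with finite mean and every minimizer $x^\circ$ of $G^\circ$.*

**Proof.** Form disjoint sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, adding indices to each set until its weight $\gamma(I_k):=\sum_{i\in I_k}\gamma_i$ reaches $m/4$. Since $\gamma_i\le m/4$, each weight lies in $[m/4,m/2]$. Since $\Gamma_n\ge m^2/2$, all $m$ sets can be completed. Define

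$$L_k(z):=\sum_{i\in I_k}D_i+3\sum_{i\le n,\ i\notin I_k}D_i,\qquad F_k(s,z):=\Big\lceil s-\frac1{2m}-L_k(z)\Big\rceil^+.$$

On $Z$, we have $F_k(0,\cdot)=0$, and $F_k(1,\cdot)$ is the indicator of $H_k:=\{L_k<1-\frac1{2m}\}$. We use model (7) with $\varepsilon=\Pi$.

We first show that each single event $H_k$ can be made likely compared with $\Pi$. For $i\in I_k$, use the marginal (6) with $u=1/(m+1)$, which is allowed because $\gamma_i\le m$. For the other components, let $u\to0$. Since $1/(m+1)>1/(2m)$, the event $H_k$ occurs if one $D_i$ with $i\in I_k$ equals $1-1/(m+1)$ and all other $D_j$ with $j\le n$ vanish. Hence

$$\sup_{\mathbb P\in\mathcal P}\mathbb P(H_k)\ge\Pi\sum_{i\in I_k}\gamma_i\prod_{j\in I_k\setminus\{i\}}\Big(1-\frac{\gamma_j}m\Big)\ge\Pi\,\gamma(I_k)\Big(1-\frac{\gamma(I_k)}m\Big)\ge\frac{3m}{16}\Pi.\tag{8}$$

Next, we show that no feasible distribution does this for all $k$ at once. Let $\Psi(z):=\prod_{i\le n}(1-D_i)^+$, so that $\Psi\ge1-\sum_{i\le n}D_i$ on $Z$. If $z$ lies in exactly one set $H_k$, then $\sum_iD_i<1-\frac1{2m}$, and so $\Psi(z)>\frac1{2m}$. If $z\in H_k\cap H_l$ with $k\ne l$, then disjointness of $I_k$ and $I_l$ gives $4\sum_iD_i\le L_k+L_l<2$, and so $\Psi(z)>\frac12$. It follows that $\frac1m\sum_k\mathbf 1_{H_k}\le2\Psi$ everywhere on $Z$. By independence and (5),

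$$\frac1m\sum_k\mathbb P(H_k)\le2\,\mathbb E_{\mathbb P}\Psi=2\Pi\qquad\text{for all }\mathbb P\in\mathcal P.\tag{9}$$

Lemma 5 now gives $G(x^\circ)\ge3m\Pi/16$ and $\eta^*\le3\Pi$. Finally, $\eta^*>0$ because $G$ is positive on the finite set $X$. □

If all components have the same marginal information, then $\Gamma_n=n\gamma_1$, and Theorem 3 applies for all large $n$. The best possible factor is then $\Theta(\sqrt n)$. The dependence on $\kappa$ in Theorem 2 is optimal as well.

**Corollary 1.** *Let $\kappa\in(0,1/4]$ and $n\ge13/\kappa$. There is an ambiguity set with constant $\kappa$, and a simple integer recourse model of order $n$, for which every distribution with finite mean yields*

$$G(x^\circ)\ge\tfrac1{26}\sqrt{n/\kappa}\;\eta^*>0.$$

**Proof.** Take $N=n$ and $(a_i,\mu_i,b_i,d_i,\beta_i)=(-1,0,1,2\kappa,1-2\kappa)$. Then $p_i^\pm=r_i^-=\kappa$ and $r_i^+=1-3\kappa$. The common value $\gamma=(1-3\kappa)/\kappa$ of the $\gamma_i$ satisfies $1\le1/(4\kappa)\le\gamma\le1/\kappa$.

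Since $n\ge13\gamma$, we have $\sqrt{2n\gamma}\ge5\gamma\ge4\gamma+1$, so Theorem 3 applies. It gives the factor $m/16\ge(\sqrt{n/(2\kappa)}-1)/16$. This is at least $\frac1{26}\sqrt{n/\kappa}$ because $n/\kappa\ge208$. □

**Remark 3.** We have not optimized the constants. For $\kappa=1/4$, the guarantee in Theorem 2 improves on the three-point lower bound $n+1$ only once $n$ exceeds roughly $2200$. Moreover, the examples in Theorems 1 and 3 concern rare events: for fixed marginal information, $\Pi$ is exponentially small in $n$. Our results thus complement the additive bounds of Postek et al. (2019), which can be much stronger when a good convex approximation exists and recourse is frequent.

## 5. Other ambiguity sets and recourse structures

We now show that the square-root guarantee depends both on the information in the ambiguity set and on the recourse structure. We say that a model with $\eta^*>0$ *forces a factor* $\Lambda$ if $G(x^\circ)\ge\Lambda\eta^*$ for every distribution $\mathbb P^\circ$ with finite expected costs and every minimizer $x^\circ$. The models in the next two propositions have exponentially many rows.

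**Proposition 2.** *Replace $\mathcal P$ by the set of all product distributions on $[0,1]^n$ with means $1/2$. Then some simple integer recourse model with nonnegative costs forces the factor $(n+1)/3$.*

**Proof.** Lemma 5 does not depend on the form of the ambiguity set. For each of the $m=2^{n-1}$ vertices $g\in\{0,1\}^n$ with an even number of ones, let

$$F_g(s,z):=\Big\lceil s-\sum_{i:g_i=0}z_i-\sum_{i:g_i=1}(1-z_i)\Big\rceil^+.$$

On the cube, $F_g(1,\cdot)$ is the indicator of $\{\|z-g\|_1<1\}$. These sets are disjoint, so the average of the indicators is at most $2^{1-n}$.

For fixed $g$, let each $|z_i-g_i|$ equal $1-u$ with probability $1/(2(1-u))$, and zero otherwise. Letting $u\to0$ shows that $\sup_{\mathbb P}\mathbb E_{\mathbb P}F_g(1,z)\ge(n+1)2^{-n}$. Now apply Lemma 5 with $\varepsilon=2^{-n}$. □

**Proposition 3.** *Let $p_i^\pm=r_i^\pm=1/4$ for all $i$, and let $N=256t$ for an integer $t\ge1$. Then some integer recourse model with nonnegative costs and a totally unimodular recourse matrix forces the factor $3^t/2$.*

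**Proof.** Split $z$ into groups $z^{(1)},\dots,z^{(t)}$ of 256 components. In each group, use the construction in the proof of Theorem 3 with $m=32$ sets of size $8$. The bounds (8) and (9) then equal $6\Pi$ and $2\Pi$, where $\Pi=4^{-256}$. For $k\in\{1,\dots,32\}^t$, define

$$F_k(s,z):=\min_{y\in\mathbb Z_+^{t+1}}\Big\{y_0:\ y_j\ge s-\tfrac1{64}-L_{k_j}(z^{(j)})\ \ (j=1,\dots,t),\quad y_0-\sum_{j=1}^ty_j\ge1-t\Big\}.$$

The constraint matrix has entries in $\{0,\pm1\}$, with at most one $1$ and one $-1$ per column. Hence it is totally unimodular, and so is the block-diagonal recourse matrix of (7).

On $Z$, we have $F_k(0,z)=0$ and $F_k(1,z)=\prod_j\mathbf 1_{H_{k_j}}(z^{(j)})$. By independence of the groups, each $F_k(1,\cdot)$ has worst-case expectation at least $(6\Pi)^t$. The average over $k$ factorizes too, and has expectation at most $(2\Pi)^t$. Apply Lemma 5 with $\varepsilon=(2\Pi)^t$. □

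**Proposition 4.** *Let $N=1$. For every ambiguity set satisfying Assumption 1, there are binary recourse models with nonnegative costs that force arbitrarily large factors.*

**Proof.** Choose $m$ disjoint nonempty open intervals $(\alpha_k,\alpha_k')$ in $(\mu,\mu+\kappa(b-\mu))$. With $C:=b-a$, let

$$F_k(s,z):=\min_{y\in\{0,1\}^2}\big\{y_1:\ z\le\alpha_k+C(y_1+y_2+1-s),\ \ z\ge\alpha_k'-C(y_1-y_2+2-s)\big\}.$$

On $[a,b]$, we have $F_k(0,\cdot)=0$, and $F_k(1,\cdot)$ is the indicator of the $k$th interval. By (2), a right shift gives any one of these intervals probability at least $r^+\ge\kappa$. The average of the indicators is at most $1/m$. Lemma 5 with $\varepsilon=1/m$ gives the factor $\kappa m/2$. □

## 6. Conclusion

Under mean-MAD information, a continuous recourse model can be solved exactly by fixing one distribution. We have determined how much of this property survives for simple integer recourse with nonnegative costs and fixed nondegenerate marginal information. With $n$ ambiguous parameters per row, the three-point distribution loses a factor of order $n$ in the worst case. Two additional atoms per parameter reduce this to order $\sqrt n$, and no distribution achieves a smaller order. For totally unimodular recourse, the unavoidable loss can be exponential. Guarantees of a better order therefore require additional structure, or a method that does more than optimize against a single distribution.

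## Appendix A. Proof of Lemma 2

We condition on the largest weights and apply the fourth moment method (Berger, 1997) to the others. Write $\pi_i:=\mathbb EB_i$ and $\phi:=\mathbb P\{U\ge0\}$. If $\phi\ge1/32$, then the right-hand side of the inequality is at least one. So assume $\phi<1/32$.

Discard zero weights and order the others so that $w_1\ge w_2\ge\cdots$. If all $B_i$ equal one, then $U\ge0$, and hence $\prod_i\pi_i\le\phi<3/4$. Let $j$ be the smallest index with $\pi_1\cdots\pi_j<3/4$, and scale the weights so that $w_j=1$. Put

$$\alpha:=\prod_{i<j}\pi_i\ge\frac34,\qquad s:=\sum_{i<j}w_i(1-\pi_i)\ge1-\alpha,\qquad V:=\sum_{i\ge j}w_i(B_i-\pi_i).$$

The event $H:=\{B_i=1\text{ for all }i<j\}$ has probability $\alpha$ and is independent of $V$. On this event $U=s+V$. Therefore

$$\epsilon:=\mathbb P\{V\ge-s\}\le\phi/\alpha<1/24.$$

In particular, $\sigma^2:=\mathbb EV^2>0$.

Let $v:=\mathbb EV^+=\mathbb E(-V)^+$. Since $\mathbb P\{V>0\}\le\epsilon$, the Cauchy–Schwarz inequality gives $v\le\sigma\sqrt\epsilon$. The summands of $V$ are independent, centered and bounded by one in absolute value, so $\mathbb EV^4\le3\sigma^4+\sigma^2$. By Hölder's inequality,

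$$\sigma^6\le(\mathbb E|V|)^2\,\mathbb EV^4\le4\epsilon\sigma^2(3\sigma^4+\sigma^2).$$

Thus $\sigma^2\le12\epsilon\sigma^2+4\epsilon\le\sigma^2/2+4\epsilon$. It follows that $\sigma^2\le8\epsilon$ and

$$v\le\sqrt8\,\epsilon.$$

Since $-V>s$ with probability $1-\epsilon$, we have $s(1-\epsilon)\le v$. Hence

$$1-\alpha\le s\le\tfrac{24}{23}\sqrt8\,\epsilon\le3\epsilon<\tfrac18.$$

Consequently $\alpha>7/8$ and $\pi_j<3/(4\alpha)<6/7$. Jensen's inequality, conditional on $B_j$, gives $v\ge\pi_j(1-\pi_j)\ge\pi_j/7$. Therefore $\pi_j\le7\sqrt8\,\epsilon\le20\epsilon$.

Finally, suppose that $H$ occurs, $B_j=0$ and $V\ge-\delta$. Then $M=1$ and $U+\delta M=s+V+\delta\ge0$. The union bound and Markov's inequality give

$$\mathbb P\{U+\delta M<0\}\le(1-\alpha)+\pi_j+\frac v\delta\le\Big(23+\frac3\delta\Big)\epsilon\le\frac87\Big(23+\frac3\delta\Big)\phi\le\Big(28+\frac4\delta\Big)\phi.\qquad\square$$

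## References

Agrawal, S., Ding, Y., Saberi, A., & Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research, 60*, 150–162.

Aigner, K.-M., Betz, M., Rösel, F., & Weidner, L. (2026). The value of information and the distributionally robust solution. arXiv:2612.39687.

Ben-Tal, A., & Hochman, E. (1972). More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability, 9*, 803–812.

Bentkus, V. (2004). On Hoeffding's inequalities. *The Annals of Probability, 32*, 1650–1673.

Berger, B. (1997). The fourth moment method. *SIAM Journal on Computing, 26*, 1188–1207.

Delage, E., Kuhn, D., & Wiesemann, W. (2019). "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science, 65*, 3282–3301.

Keller, N., & Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*. arXiv:1710.07429.

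Kryeziu, A. (2026). Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

Kwapień, S., & Woyczyński, W. A. (1992). *Random series and stochastic integrals: Single and multiple*. Boston: Birkhäuser.

Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. *The Annals of Mathematical Statistics, 30*, 743–746.

Postek, K., Romeijnders, W., den Hertog, D., & van der Vlerk, M. H. (2019). An approximation framework for two-stage ambiguous stochastic integer programs under mean-MAD information. *European Journal of Operational Research, 274*, 432–444.

Romeijnders, W., van der Vlerk, M. H., & Klein Haneveld, W. K. (2016). Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming, 157*, 3–46.

Roos, E., Brekelmans, R., van Eekelen, W., den Hertog, D., & van Leeuwaarden, J. (2022). Tight tail probability bounds for distribution-free decision making. *European Journal of Operational Research, 299*, 931–944.

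Xie, W., & Ahmed, S. (2018). Distributionally robust simple integer recourse. *Computational Management Science, 15*, 351–367.
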